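\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}
\title{The randomized Kaczmarz rate from one random matrix entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Strohmer and Vershynin on the
exponential convergence of the randomized Kaczmarz method, with the same
hypotheses and the same constant. In suitable coordinates, the expected
fraction of the squared error removed by one step is the probability that
a random entry of the matrix lies in the first column. This one observation
explains both the sampling rule and the rate. The proof is shorter than the
original, but it is not shorter than the calculation that has since become
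standard, and we do not claim that it is strictly simpler. It does save
work for block methods: a random minor in place of a random entry gives the
known rate for volume sampling, without computing an expected projection.
\end{abstract}

\section{Introduction and state of the art}

Let $A$ be a complex $m\times n$ matrix of rank $n$, with rows
$a_1^*,\dots,a_m^*$, and suppose that the system
\begin{equation}\label{system}
Ax=b
\end{equation}
has a solution $x$. Kaczmarz's method \cite{Kac} approximates $x$ by
projecting onto the solution hyperplane of one equation after another.
Strohmer and Vershynin \cite{SV} proved that if the rows are drawn at
random, with probabilities proportional to their squared lengths, then the
mean squared error decays exponentially at a rate determined by a condition
number of $A$.

Their proof was already brief, and later authors have condensed it. The
simplest version we know expands the squared error after one step and
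averages over the rows, or equivalently averages the random projection
itself. Forms of it appear in \cite{ZF,NT,GR,Ste,KT}.

In Section~\ref{s:random} we obtain the rate by reading one probability
distribution first along the rows of a matrix and then along its columns.
The distribution picks an entry with probability proportional to its
squared modulus, and goes back to Frieze, Kannan and Vempala \cite{FKV}.
We have not seen it used in this way for the Kaczmarz method.

The aim of this note was a proof simpler than all known ones, and we fall
short of that aim. Our argument and the standard one establish the same
one-step identity and take about the same space. Ours replaces the
averaging calculation by the law of total probability, at the price of a
change of basis. Section~\ref{s:optim} shows that the constant is sharp and
determines when the estimate is an equality. Section~\ref{s:compare} sets
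the two proofs side by side, and then treats blocks of rows, where the
present argument does remove a substantial computation.

\medskip
{\bf Condition numbers.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms and
$\|\cdot\|_F$ for the Frobenius norm. As in \cite{SV}, the number
$1/\|A^{-1}\|_2$ is the minimum of $\|Au\|_2$ over unit vectors $u$, and
$\kappa(A)=\|A\|_F\|A^{-1}\|_2$ is the scaled condition number. Thus, by
definition,
\begin{equation}\label{kappa}
\kappa(A)^{-2}=\min_{\|u\|_2=1}\frac{\|Au\|_2^2}{\|A\|_F^2}.
\end{equation}

\section{The algorithm and its rate of convergence}\label{s:random}

Zero rows are never drawn in the following algorithm, so we assume that
there are none.

\begin{algorithm}[Randomized Kaczmarz method \cite{SV}]\label{alg}
Start from any $x_0\in\C^n$. For $k=0,1,\dots$, draw an index $i$ with
probability $p_i=\|a_i\|_2^2/\|A\|_F^2$, independently of the earlier
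draws, and put
$$
x_{k+1}=x_k+\frac{b_i-a_i^*x_k}{\|a_i\|_2^2}\,a_i .
$$
\end{algorithm}

Since $b_i=a_i^*x$, a step removes from the error $z_k=x_k-x$ its component
along $a_i$:
\begin{equation}\label{step}
z_{k+1}=z_k-\frac{a_i^*z_k}{\|a_i\|_2^2}\,a_i .
\end{equation}

\begin{theorem}[Strohmer and Vershynin]\label{main}
For every $x_0$ and every $k\ge0$, the iterates of Algorithm~\ref{alg}
satisfy
\begin{equation}\label{mainest}
\E\|x_k-x\|_2^2\le\bigl(1-\kappa(A)^{-2}\bigr)^k\,\|x_0-x\|_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
Condition on $z_k$ and write $z_k=\|z_k\|_2\,u$ with $u$ a unit vector.
Let $B=AU$, where $U$ is unitary with first column $u$. The rows of $B$
have the same lengths as those of $A$, and its first column is $Au$.

Draw a position $(I,J)$ with probability proportional to $|B_{IJ}|^2$.
Then $I$ is distributed as the index in the algorithm. By \eqref{step} and
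Pythagoras, row $i$ removes from $\|z_k\|_2^2$ the fraction
$$
\frac{|a_i^*u|^2}{\|a_i\|_2^2}=\P(J=1\mid I=i).
$$
The expected fraction removed is therefore
$$
\P(J=1)=\frac{\|Au\|_2^2}{\|A\|_F^2}\ge\kappa(A)^{-2}.
$$
Averaging over $z_k$ gives
$\E\|z_{k+1}\|_2^2\le(1-\kappa(A)^{-2})\,\E\|z_k\|_2^2$, and
\eqref{mainest} follows by induction.
\end{proof}

So the sampling rule is the row marginal of a random entry, and
$\kappa(A)^{-2}$ is the least probability that a column can have in any
orthonormal basis. Before its one inequality, the proof gives the identity
\begin{equation}\label{identity}
\E\bigl(\|z_{k+1}\|_2^2\bigm| z_k\bigr)
=\|z_k\|_2^2-\frac{\|Az_k\|_2^2}{\|A\|_F^2},
\end{equation}
which is already implicit in \cite{SV}.

\section{Optimality}\label{s:optim}

Put $\rho=1-\kappa(A)^{-2}$, and let $V$ be the eigenspace of $A^*A$ for
its least eigenvalue. The unit vectors of $V$ are the minimizers in
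\eqref{kappa}.

\subsection{A lower estimate}

If $z_0\in V$, then \eqref{identity} makes \eqref{mainest} an equality for
$k=1$. Hence there is no matrix for which $\rho$ can be replaced by a
smaller constant in Theorem~\ref{main}.

The lower estimate of \cite{SV} for general $k$ also has a short proof. It
uses the known formula for the mean error, see \cite[Theorem~4.1]{GR} and
\cite[Theorem~1]{Ste}.

\begin{proposition}
If $z_0\in V$, then for all $k\ge0$
$$
\E\|z_k\|_2^2\ge\rho^{2k}\|z_0\|_2^2
\ge\bigl(1-2k/\kappa(A)^2\bigr)\|z_0\|_2^2 .
$$
\end{proposition}

\begin{proof}
Averaging \eqref{step} gives $\E z_{k+1}=\E z_k-A^*A\,\E z_k/\|A\|_F^2$,
so $\E z_k=\rho^kz_0$. Now use $\E\|z_k\|_2^2\ge\|\E z_k\|_2^2$ and
Bernoulli's inequality.
\end{proof}

\subsection{When the upper estimate is attained}

Examples with equality at every step are given in \cite{SV}.
Identity \eqref{identity} describes all such cases.

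\begin{proposition}
Equality holds in \eqref{mainest} for all $k$ if and only if there is a
subspace $W\subset V$ containing $z_0$ such that every $a_i$ lies in $W$ or
in $W^\perp$.
\end{proposition}

\begin{proof}
By \eqref{identity} and \eqref{kappa}, equality holds for all $k$ exactly
when every $z_k$ lies in $V$ almost surely. If $W$ is as stated, then each
step \eqref{step} maps $W$ into itself, so this condition holds.

Conversely, assume the condition, and let $W\subset V$ be the span of all
values that $z_0,z_1,\dots$ take with positive probability. Each of the
linear maps \eqref{step} preserves $W$. If $a_i\notin W^\perp$, choose
$w\in W$ with $a_i^*w\ne0$. The difference between $w$ and its image under
the $i$-th map is a nonzero multiple of $a_i$, so $a_i\in W$.
\end{proof}

\section{Comparisons}\label{s:compare}

\subsection{Comparison to the standard proof}

The standard proof reaches \eqref{identity} by the calculation
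$$
\sum_{i=1}^m\frac{\|a_i\|_2^2}{\|A\|_F^2}
\Bigl(\|z\|_2^2-\frac{|a_i^*z|^2}{\|a_i\|_2^2}\Bigr)
=\|z\|_2^2-\frac{\|Az\|_2^2}{\|A\|_F^2},
$$
and then applies \eqref{kappa} and induction. The cancellation of
$\|a_i\|_2^2$ here is the law of total probability in our proof. Little is
left to remove from either version. The identity uses only the update rule
and the probabilities, the inequality is the definition of $\kappa(A)$, and
the induction uses only independence.

\subsection{Several rows at a time}

The difference between the two arguments shows when a step uses $s$ rows,
$1\le s\le n$. For a set $S$ of $s$ row indices, let $A_S$ and $b_S$ be the
corresponding parts of $A$ and $b$. At each step, draw $S$ independently
with probability proportional to $\det(A_SA_S^*)$, and let $x_{k+1}$ be the
orthogonal projection of $x_k$ onto $\{y:A_Sy=b_S\}$. This distribution is
the volume sampling of Deshpande, Rademacher, Vempala and Wang \cite{DRVW}.
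For $s=1$ we recover Algorithm~\ref{alg}.

The standard argument now needs the average of the projections
$A_S^*(A_SA_S^*)^{-1}A_S$. For real matrices, Rodomanov and Kropotov
\cite[Lemma~3.3]{RK} found the underlying sum by repeatedly differentiating
an adjugate matrix, and Xiang, Xie and Zhang \cite{XXZ} analyzed the block
Kaczmarz method with this sampling. The rate below is known from those
works. To prove it, we only replace the random entry by a random minor.

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $A^*A$, and let
$e_s$ be the elementary symmetric polynomial of degree $s$, which is zero
if there are fewer than $s$ variables. We use two textbook facts \cite{HJ}.
\begin{enumerate}
\item[(a)] (Cauchy--Binet.) Let $M_{S,T}$ be the $s\times s$ submatrix of a
matrix $M$ with rows $S$ and columns $T$. The sum of $|\det M_{S,T}|^2$
over $T$ is $\det(M_SM_S^*)$. The sum over both $S$ and $T$ is $e_s$
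evaluated at the eigenvalues of $M^*M$.
\item[(b)] (Interlacing.) The $j$-th largest eigenvalue of a principal
submatrix of a Hermitian matrix is at most the $j$-th largest eigenvalue of
the whole matrix.
\end{enumerate}

\begin{theorem}\label{block}
For every $x_0$ and every $k\ge0$, the block iterates satisfy
$$
\E\|x_k-x\|_2^2\le
\Bigl(\frac{e_s(\lambda_1,\dots,\lambda_{n-1})}
{e_s(\lambda_1,\dots,\lambda_n)}\Bigr)^k\,\|x_0-x\|_2^2 .
$$
\end{theorem}

\begin{proof}
Condition on $z_k=x_k-x$ and take $u$ and $B=AU$ as in the proof of
Theorem~\ref{main}. Let $C$ be $B$ without its first column, so that
$$
B_SB_S^*=A_SA_S^*,\qquad C_SC_S^*=A_SA_S^*-(A_Su)(A_Su)^* .
$$
Draw a pair $(S,T)$ with probability proportional to $|\det B_{S,T}|^2$.
By (a), $S$ is distributed as in the algorithm. Given $S$, the step
multiplies $\|z_k\|_2^2$ by
$$
1-(A_Su)^*(A_SA_S^*)^{-1}(A_Su)
=\frac{\det(C_SC_S^*)}{\det(B_SB_S^*)}
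=\P(1\notin T\mid S).
$$
The first equality is the formula $\det(G-cc^*)=(1-c^*G^{-1}c)\det G$ for
invertible $G$, and the second is (a). By (a) once more, the expected
factor is
$$
\P(1\notin T)=\frac{e_s(\mu_1,\dots,\mu_{n-1})}
{e_s(\lambda_1,\dots,\lambda_n)},
$$
where $\mu_1\ge\dots\ge\mu_{n-1}\ge0$ are the eigenvalues of $C^*C$. This
matrix is a principal submatrix of $B^*B=U^*A^*AU$, so $\mu_j\le\lambda_j$
by (b). Since $e_s$ is nondecreasing in each nonnegative variable,
averaging over $z_k$ and induction finish the proof.
\end{proof}

For $s=1$ the ratio in Theorem~\ref{block} is
$1-\lambda_n/\|A\|_F^2=1-\kappa(A)^{-2}$. The formula for
$\P(1\notin T\mid S)$ is the familiar one-point formula for a determinantal
measure, see \cite{Lyo}.

\section{Some remaining questions}

\noindent
{\bf Many steps at once.} The proof chooses a new basis at each step and
allows the error to point in the worst direction every time. We do not know
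whether a single distribution on sequences of entries gives a sharper
estimate with equally little work.

\medskip
\noindent
{\bf Inconsistent systems.} With noise in $b$, the error no longer evolves
by the projection \eqref{step}. Needell \cite{Nee} extended
Theorem~\ref{main} to this case, with an additive error term. We have no
description of that term by a random entry.

\end{document}
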